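# A Three-Point Test for Universality of Euclidean Contracting Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which dynamics, contracting in the Euclidean metric, can be assembled from scaled copies of one primitive joined by passive linear couplings. The attainable dynamics are described exactly for every continuous, semi-contracting primitive that is not lossless. A primitive generates all contracting systems, uniformly in time for bounded initial states and inputs, if and only if its dissipation satisfies no quasi-triangle inequality. The same test identifies the activations for which deep 1-Lipschitz networks, with rescaled activations and identity channels, are universal. For tame (o-minimal) primitives, sums of copies are shown never to suffice in dimension two or more. A tame, non-universal primitive that is scalar, or is globally Lipschitz and contracting, misses even some nearly linear scalar targets. An application to Dynamic Movement Primitives (DMPs) is also given.

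## 1. Introduction

Stimulation of the frog spinal cord produces convergent force fields, and these fields add when they are activated together (Mussa-Ivaldi et al., 1994). Such findings suggest that a large motor repertoire may rest on a small vocabulary of stable elements. DMPs bring this idea to robotics (Ijspeert et al., 2013). Contraction theory explains why it is safe: sums and suitable feedback combinations of contracting systems are again contracting (Lohmiller and Slotine, 1998; Slotine and Lohmiller, 2001).

Wensing and Slotine (2016, Section 3.2) proposed that the vocabulary could be organized like a wavelet family. A contracting *mother* system yields *daughters* through rotation, translation, and scaling in space and time. Combinations of daughters might then approximate attractor dynamics at every scale while remaining stable by construction. The combination rules, however, do not say which dynamics can be built, or whether the choice of mother matters.

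Classical approximation theory does not answer this question. Every continuous non-polynomial activation is universal (Leshno et al., 1993), but the required signed weights destroy the stability certificate. Many architectures retain such a certificate (Winston and Kolter, 2020; Kozachkov et al., 2022; Wang et al., 2024), and universality has been proved for particular nonlinearities. Scalar 1-Lipschitz functions were treated by Anil et al. (2019) and Murari et al. (2025). Recently, Goujon (2026) and Murari et al. (2026) settled the vector-valued Euclidean case for feedforward networks with ReLU and other piecewise linear activations. To our knowledge, no necessary and sufficient condition on a general nonlinearity has been given, nor a description of what a non-universal one can do.

The main contributions of this paper are such a description and such a condition, for contraction in the Euclidean metric and passive linear couplings. The repertoire of a mother is determined by a convex cone built from its dissipation (Theorem 1). Universality then reduces to an inequality on three points (Theorem 2). Thus $-\tanh$ and $-\sinh$ are universal mothers, while no polynomial mother in any dimension is. The test also classifies activations for 1-Lipschitz networks with rescaling and identity channels, which extends the results above (Theorem 3). For tame mothers, the purely additive proposal fails in every dimension above one (Theorem 4). For two broad classes of tame mothers, even feedback cannot reach all nearly linear targets (Theorem 5).

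Section 2 defines networks of primitives, and Section 3 characterizes their repertoire. Section 4 develops the obstructions for tame mothers. Section 5 treats DMPs, and Section 6 discusses limitations.

## 2. Networks of Primitives

### 2.1 Mothers and Daughters

All vector norms are Euclidean. The *dissipation* of a continuous vector field $f$ on $\mathbb R^n$ is
$$D_f(y,y')=-\langle f(y)-f(y'),\,y-y'\rangle .$$
The field is *contracting with rate* $\lambda>0$ if $D_f(y,y')\ge\lambda|y-y'|^2$ everywhere, and *semi-contracting* if $D_f\ge0$. In the contracting case, $\dot y=f(y)+v(t)$ has unique forward solutions for bounded measurable $v$. For constant $v$ it has a unique, globally attracting equilibrium.

**Definition 1.** A *mother* is a continuous semi-contracting field $\phi$ on $\mathbb R^d$ with $D_\phi\not\equiv0$. Its *daughters* are
$$\hat\phi(w)=\frac s\tau\,R\,\phi\!\left(R^T(w-p)/s\right),\qquad s,\tau>0,\quad R\in\mathsf{SO}(d),\quad p\in\mathbb R^d .$$

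With $\xi=R^T(w-p)/s$, the daughter has $D_{\hat\phi}(w,w')=(s^2/\tau)D_\phi(\xi,\xi')$.

### 2.2 Combinations

A *network* has a state $z\in\mathbb R^n\times\mathbb R^h$, whose first $n$ coordinates are visible and whose others are hidden. It evolves as
$$\dot z=-\lambda z+\Phi(z)+(v(t),0),\qquad \Phi(z)=Az+\mathbf b+\sum_{i=1}^N B_i^T\phi_i(B_iz).\tag{1}$$
Here $\lambda>0$ is the *leak*, the $\phi_i$ are daughters, $B_i$ and $\mathbf b$ are arbitrary, and the coupling is passive: $A+A^T\le0$. This form includes sums, diffusive coupling, and skew-symmetric feedback. A network with $h=0$ is a *superposition*.

Every network is contracting with rate $\lambda$, because
$$D_\Phi(z,z')=-\langle A(z-z'),z-z'\rangle+\sum_iD_{\phi_i}(B_iz,B_iz')\ge0.\tag{2}$$
This is an incremental form of the theorem of Tellegen (1952).

### 2.3 Approximation

Consider a contracting target
$$\dot y=f(y)+v(t).\tag{3}$$

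**Definition 2.** The mother *realizes $f$ at rate $\lambda$* if, for all $\rho,\varepsilon>0$, one network with leak $\lambda$ satisfies
$$\sup_{t\ge0}|z(t)-(y(t),0)|\le\varepsilon$$
whenever $|y(0)|\le\rho$, $z(0)=(y(0),0)$, and $v$ is measurable with $|v(t)|\le\rho$. The mother is *universal* if, for every $n$ and $\lambda>0$, it realizes at rate $\lambda$ every field on $\mathbb R^n$ that is contracting with rate $\lambda$.

**Definition 3.** A class of networks *statically approximates* $f$ if, for each finite set of constant inputs and each $\varepsilon>0$, one network of the class has equilibria whose visible parts lie within $\varepsilon$ of the corresponding equilibria of (3).

Positive results below use the first, stronger notion. Negative results exclude even the second.

## 3. Contraction Analysis of the Repertoire

### 3.1 Preliminaries

Let $\mathcal C^k_\phi$ be the closure of the convex cone of $k\times k$ matrices
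$$\Big(\sum_i c_i\,D_\phi(\xi_{ia},\xi_{ib})\Big)_{a,b},\qquad c_i>0,\quad \xi_{ia}\in\mathbb R^d .$$
For a function $D$ of two variables, write $D\in\mathcal C_\phi$ if every finite matrix $(D(y_a,y_b))_{a,b}$ lies in the corresponding cone.

**Proposition 1.** Squared Euclidean distance, in any dimension, belongs to $\mathcal C_\phi$. So does $D_\Phi$ for every network.

*Proof.* Let $\tilde\phi$ be a mollification of $\phi$. Its dissipation is an average of translates of $D_\phi$, so it lies in $\mathcal C_\phi$ and is not identically zero. Hence there are $\xi,e$ with $-\langle e,\partial\tilde\phi(\xi)e\rangle=1$. For real $t_a$,
$$s^{-2}D_{\tilde\phi}(\xi+st_ae,\ \xi+st_be)\to(t_a-t_b)^2\qquad(s\to0).$$
Summing over coordinates proves the first claim. The second follows from (2), whose first term is a sum of squares of linear forms. ∎

### 3.2 The Repertoire of a Mother

**Theorem 1.** Let $\phi$ be a mother, let $f$ be contracting with rate $\lambda>0$, and set $g(y)=f(y)+\lambda y$. The following are equivalent:

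- (a) $D_g\in\mathcal C_\phi$.
- (b) $\phi$ realizes $f$ at rate $\lambda$.
- (c) Networks with leak $\lambda$ statically approximate $f$.

In (b), $A$ can be taken skew-symmetric, with each daughter acting on its own block of hidden coordinates. Moreover, if networks with arbitrary leaks statically approximate $f$, then $D_f\in\mathcal C_\phi$.

The construction rests on an interpolation step, in which matching the dissipation supplies the coupling. It is a skew-symmetric version of the lurking isometry argument (Agler and McCarthy, 2002).

**Lemma 1.** Assume (a). Given $y_1,\dots,y_k$ and $\gamma>0$, there are a network of the special form above and vectors $w_a,r_a$ of norm at most $\gamma$ such that
$$\Phi(y_a,w_a)=(g(y_a),r_a),\qquad a=1,\dots,k.$$

*Proof.* Choose $c_i,\xi_{ia}$ so that the matrix
$$E_{ab}=\sum_{i=1}^Nc_iD_\phi(\xi_{ia},\xi_{ib})-D_g(y_a,y_b)$$
has operator norm at most $\gamma^2$. It is symmetric with zero diagonal. Take the hidden space $\mathbb R^k\times(\mathbb R^d)^N$, let $e_a$ be the standard basis of $\mathbb R^k$, and put
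$$w_a=\big(\tfrac\gamma2e_a,\ s\xi_{1a},\dots,s\xi_{Na}\big),\qquad r_a=\big(Ee_a/\gamma,\ 0,\dots,0\big).$$
For small $s>0$ both have norm at most $\gamma$.

Let $\Psi$ act on the $i$th copy of $\mathbb R^d$ by $w\mapsto(c_i/s)\phi(w/s)$, and let its other components vanish. This is the daughter with spatial scale $s$ and time scale $s^2/c_i$. Set $z_a=(y_a,w_a)$ and $p_a=(g(y_a),r_a)-\Psi(z_a)$. Then
$$\langle p_a-p_b,z_a-z_b\rangle=-D_g(y_a,y_b)-E_{ab}+\sum_ic_iD_\phi(\xi_{ia},\xi_{ib})=0 .$$

Let $Z$ and $P$ have columns $z_a-z_1$ and $p_a-p_1$, for $a\ge2$. By polarization, $Z^TP$ is skew-symmetric. The coordinates $\frac\gamma2e_a$ make $Z$ injective, so it has a left inverse $Z^+$. The matrix
$$A=PZ^+-(PZ^+)^T-(Z^+)^TZ^TPZ^+$$
is skew-symmetric and satisfies $AZ=P$. Thus $\Phi(z)=A(z-z_1)+p_1+\Psi(z)$ has the required values. ∎

*Proof of Theorem 1.* (a)⇒(b). Fix $\rho$. Since
$$\tfrac12\tfrac{d}{dt}|y|^2\le-\lambda|y|^2+(|f(0)|+\rho)|y|,$$
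all relevant target trajectories stay in one cube and have speed at most some $M$.

Given $\eta>0$, divide the cube into grid cells of diameter at most $\eta$, on each of which $g$ oscillates by at most $\eta$. Let $y_a$ be the vertices and $\theta_a$ the multilinear hat functions. They are nonnegative and Lipschitz, with $\sum\theta_a=1$ and $\sum\theta_a(y)y_a=y$.

Apply Lemma 1 with $\gamma\le\eta$. Write $z_a=(y_a,w_a)$, $u_a=\Phi(z_a)$, and
$$\zeta(y)=\sum_a\theta_a(y)z_a=(y,W(y)),\qquad U(y)=\sum_a\theta_a(y)u_a .$$
By (2), $\langle\Phi(z)-u_a,z-z_a\rangle\le0$ for every $z$. Averaging these inequalities, as in Debrunner and Flor (1964), gives
$$\langle\Phi(z)-U,\ z-\zeta\rangle\le-\sum_a\theta_a\langle u_a-U,\ z_a-\zeta\rangle\le9\eta^2 .\tag{4}$$
The last step holds because both factors have norm at most $3\eta$ when $\theta_a(y)>0$.

The input cancels from the error $e(t)=z(t)-\zeta(y(t))$. Almost everywhere,
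$$\dot e=-\lambda e+\Phi(z)-U+q,\qquad q=U-\big(g(y),\ \lambda W+\tfrac{d}{dt}W(y)\big).$$
We have $|q|\le\eta+(1+\lambda)\gamma+M\operatorname{Lip}(W)$. The grid is fixed, so $\operatorname{Lip}(W)=O(\gamma)$, and $|q|\le2\eta$ for small $\gamma$. By (4),
$$\tfrac12\tfrac{d}{dt}|e|^2\le-\tfrac\lambda2|e|^2+(9+2/\lambda)\eta^2,\qquad |e(0)|\le\eta .$$
Hence $|e(t)|\le C_\lambda\eta$ for all $t$, with $C_\lambda$ depending only on $\lambda$. Since $|W|\le\eta$, this proves (b).

(b)⇒(c). Apply constant inputs and let $t\to\infty$.

(c)⇒(a). Given $y_1,\dots,y_k$, use the inputs $v_a=-f(y_a)$. The equilibria $z_a=(\tilde y_a,w_a)$ of a network satisfy
$$\langle v_a-v_b,\ \tilde y_a-\tilde y_b\rangle=\lambda|\tilde y_a-\tilde y_b|^2+\lambda|w_a-w_b|^2+D_\Phi(z_a,z_b).\tag{5}$$
Each term on the right lies in $\mathcal C^k_\phi$ by Proposition 1. Move the first of them to the left and let $\tilde y_a\to y_a$ to obtain (a). Taking the same limit in (5) as it stands gives $D_f\in\mathcal C_\phi$, even if the leaks vary. ∎

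### 3.3 The Three-Point Test

For a nonnegative symmetric function $D$ vanishing on the diagonal, let $\kappa(D)$ be the least $\kappa\ge0$ such that
$$D(\xi_1,\xi_3)\le\kappa\,\big(D(\xi_1,\xi_2)+D(\xi_2,\xi_3)\big)\qquad\text{for all }\xi_1,\xi_2,\xi_3.\tag{6}$$
Set $\kappa(D)=\infty$ if no such constant exists.

**Theorem 2.** A mother $\phi$ is universal if and only if $\kappa(D_\phi)=\infty$. Every field $f$ that its networks statically approximate satisfies $\kappa(D_f)\le\kappa(D_\phi)$.

*Proof.* Suppose $\kappa(D_\phi)=\infty$. For each $m$, choose a triple violating (6) with $\kappa=m$. Given indices $a\ne b$, assign $\xi_1$ to $a$, $\xi_3$ to $b$, and $\xi_2$ to all other indices. Divide the resulting matrix by $D_\phi(\xi_1,\xi_3)>0$. Its entries at $(a,b)$ and $(b,a)$ equal one, and all others are at most $1/m$.

It follows that $\mathcal C^k_\phi$ contains every entrywise nonnegative symmetric matrix with zero diagonal. Condition (a) of Theorem 1 therefore always holds.

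Conversely, (6) is linear in $D$, so it passes from $D_\phi$ to all of $\mathcal C_\phi$. Theorem 1 gives the bound on $\kappa(D_f)$. The field $f(y)=-\sinh y$ is contracting with rate one. The triples $(0,t,t+\sqrt t)$, with $t\to\infty$, show that $\kappa(D_f)=\infty$. Thus no mother with finite $\kappa$ is universal. ∎

A nondecreasing function $F$ is *quasisymmetric* if, for some $H$, its increment over any interval is at most $H$ times its increment over either adjacent interval of equal length (Beurling and Ahlfors, 1956).

**Proposition 2.**

1. A scalar mother $\phi$ is universal if and only if $-\phi$ is not quasisymmetric.
2. No polynomial mother is universal.
3. No globally Lipschitz contracting mother is universal.

*Proof.* See Appendix A.1.

For example, $-\tanh\xi$, $-\max(\xi,0)$ and $-\sinh\xi$ are universal, while $-\xi-\xi^3$ and $-\xi-\tanh\xi$ are not.

**Remark 1.** Passive couplings cannot spend any contraction margin $\mu$ that the mother itself has. Adding positive self-feedback to cancel that margin replaces $\phi(\xi)$ by $\phi(\xi)+\mu\xi$, and the test must then be applied to the new field. The two examples involving $\tanh$ show that the outcome can change.

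### 3.4 Sequential Composition

The same test governs chains of discrete steps. Let $\sigma:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz, with *defect*
$$D^\sigma(\xi,\xi')=|\xi-\xi'|^2-|\sigma(\xi)-\sigma(\xi')|^2 .$$
A *$\sigma$-chain* is a finite composition of 1-Lipschitz affine maps between Euclidean spaces and layers $(w,w')\mapsto(s\,\sigma(w/s),w')$ with $s>0$.

**Theorem 3.** The $\sigma$-chains uniformly approximate every 1-Lipschitz map from a compact subset of $\mathbb R^n$ to $\mathbb R^{n'}$, for all $n,n'$, if and only if $\kappa(D^\sigma)=\infty$. For nondecreasing scalar $\sigma$, this holds exactly when $\xi-\sigma(\xi)$ is not quasisymmetric.

*Proof.* See Appendix A.2.

**Remark 2.** ReLU, absolute value, leaky ReLU and softplus pass this test. The hyperbolic tangent and the logistic function fail it. For ReLU and absolute value, rescaling has no effect and identity channels can be produced by biases on compact sets. These two cases are therefore the results of Goujon (2026) and Murari et al. (2026).

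## 4. Limits of Tame Primitives

A mother is *tame* if it is definable in an o-minimal expansion of the real field. This includes all finite formulas built from arithmetic, roots, maxima, exponentials and logarithms (Wilkie, 1996). Suprema, limits and derivatives preserve definability. We use three facts about definable families with finitely many real parameters (van den Dries, 1998).

- **(T1)** Functions of one variable in such a family are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces. Their total variation is thus at most a constant times their supremum norm.
- **(T2)** A definable family of nonempty sets has a definable choice function.
- **(T3)** The subgraphs of a definable family of functions have finite Vapnik–Chervonenkis (VC) dimension.

### 4.1 Sums of Daughters

**Theorem 4.** Let $\phi$ be a tame mother, $n\ge2$, and $0<\eta<1$. There is a smooth field $f$ on $\mathbb R^n$, with $\|\partial f+I\|\le\eta$ everywhere, that superpositions do not statically approximate.

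*Proof.* We first note that static approximation by superpositions makes $f$ a pointwise limit of their vector fields, by the argument of Minty (1962). Take a countable dense set $\{y_a\}$. There are such fields $f_j$ and points $y_{a,j}\to y_a$ with $f_j(y_{a,j})=f(y_a)$. For every $x$,
$$\langle f_j(x)-f(y_a),\ x-y_{a,j}\rangle\le0 .$$
Using the vertices of a simplex around $x$ shows that $f_j(x)$ is bounded. Any cluster point $p$ satisfies $\langle p-f(y),x-y\rangle\le0$ for all $y$. Taking $y=x-t(p-f(x))$ with $t\downarrow0$ gives $p=f(x)$.

Now work in the plane of the first two coordinates. Fix a triangle $q_1q_2q_3$ whose interior contains $[0,2]\times[0,1]$. For a semi-contracting field $\psi$, define
$$\ell(\psi)=\sum_{a<b}D_\psi(q_a,q_b),\qquad u_\psi(x)=D_\psi(x,x+e_1),\quad x\in[0,1]^2 .$$
Both are additive in $\psi$. We claim that
$$0\le u_\psi\le C\,\ell(\psi).\tag{7}$$

To see this, project $\psi$ onto the plane. Subtract the constant and skew-symmetric parts of its affine interpolant at the $q_a$. These operations preserve the dissipation on the plane. The remaining symmetric matrix is determined by the three numbers $D_\psi(q_a,q_b)$, so $|\psi(q_a)|\le C\ell(\psi)$. For $x\in[0,2]\times[0,1]$,
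$$\langle\psi(x),x-q_a\rangle\le\langle\psi(q_a),x-q_a\rangle\le C\ell(\psi).$$
The convex hull of the vectors $x-q_a$ contains a fixed disk about zero. Hence $|\psi(x)|\le C\ell(\psi)$, which gives (7).

Each term $\psi$ of a superposition is affine or has the form $cB^T\phi(By+p)$. Let $\mathcal U$ consist of the functions $u_\psi/\ell(\psi)$ for all such semi-contracting terms with $\ell(\psi)>0$. By (7) and (T3), $\mathcal U$ is uniformly bounded and its subgraphs have finite VC dimension. The closed convex hull of such a class in $L^2([0,1]^2)$ has covering numbers satisfying
$$\log N(\varepsilon)\le C\varepsilon^{-2+\delta}\tag{8}$$
for some $\delta>0$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.6.9). By additivity and bounded convergence, $u_f/\ell(f)$ lies in this hull whenever a contracting $f$ is a pointwise limit of superpositions.

Consider $f(y)=-y-\chi(y_1,y_2)e_1$, where $\chi$ is smooth, supported in $(0,1)^2$, and has $|\nabla\chi|\le\eta$. Then $u_f=1-\chi$, and $\ell(f)$ does not depend on $\chi$. Place a bump of height proportional to $\eta/m$, with either sign, in each cell of an $m\times m$ grid. The Gilbert–Varshamov bound gives $e^{cm^2}$ sign patterns whose functions are pairwise at least $c'/m$ apart in $L^2$. For large $m$, (8) prevents all of them from being approximated. ∎

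**Remark 3.** In the plane, convex functions have very many extreme rays (Johansen, 1974), and sums of convex ridge functions are known to be incomplete (Chaudhari et al., 2025). Theorem 4 applies to every tame mother and to nearly linear targets. With Theorem 2, it shows that hidden states are indispensable for a tame universal mother.

### 4.2 Nearly Linear Targets

The three-point obstruction only excludes targets with a large constant $\kappa$. One might hope that a non-universal nonlinear mother still reaches all well-conditioned targets. A second obstruction, which accumulates across scales, rules this out for two broad classes.

**Theorem 5.** Let $\phi$ be a tame mother that is either

- (i) globally Lipschitz and contracting, in any dimension, or
- (ii) scalar and not universal.

For each $0<\eta<1$ there is a smooth $f:\mathbb R\to\mathbb R$ with $|f'+1|\le\eta$ that networks do not statically approximate, whatever their size and leak.

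For a function $D$ on pairs of points $t_a=a2^{-J}$, $0\le a\le2^J$, define
$$\mathcal E_j(D)=\sum_{|I|=2^{-j}}\frac{D(I)}{|I|},\qquad0\le j\le J .$$
The sum is over dyadic subintervals of $[0,1]$, and $D(I)$ is the value at the endpoints of $I$.

**Lemma 2.** Under (i) or (ii), there are $\epsilon_J\to0$, depending only on $\phi$, such that every $D(t_a,t_b)=D_\phi(\xi_a,\xi_b)$ satisfies
$$\frac1J\sum_{j<J}\mathcal E_j(D)\le(1+\epsilon_J)\,\mathcal E_J(D).\tag{9}$$

*Proof.* See Appendices A.3 and A.4.

*Proof of Theorem 5.* Inequality (9) is linear in $D$, so it holds throughout the closed cone. Let $o_a$ be $0$ for even $a$ and $\theta2^{-J}$ for odd $a$. Prescribe
$$y_a=t_a+o_a,\qquad f(y_a)=-t_a+o_a .$$
Consecutive chord slopes are $-(1\mp\theta)/(1\pm\theta)$. Fix $\theta>0$ so that these are within $\eta/2$ of $-1$. A smooth interpolant with $|f'+1|\le\eta$ then exists.

The matrix $D_f(y_a,y_b)$ has $\mathcal E_j=1$ for $j<J$ and $\mathcal E_J=1-\theta^2$. For large $J$ this violates (9). Thus $D_f\notin\mathcal C_\phi$, and Theorem 1 applies. ∎

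## 5. Application to Dynamic Movement Primitives

The transformation system of a DMP has the form $\dot y=f(y,r(t))$, where $r$ collects the reference and canonical states. These enter nonlinearly, but a reference filter reduces the problem to (3).

**Corollary 1.** Let $\phi$ be universal. Let $f$ be continuous, $L$-Lipschitz in $r$, and contracting in $y$ with rate $\lambda_0$. Fix $0<\lambda<\lambda_0$ and $\rho,\varepsilon>0$. Then one network with leak $\lambda$, driven linearly by $r(t)$ and started at $(y(0),0)$, reproduces $y(t)$ within $\varepsilon$ for all $t\ge0$, whenever $|y(0)|,|r|,|\dot r|\le\rho$.

*Proof.* Consider
$$\dot{\bar y}=f(\bar y,q),\qquad \dot q=-\alpha q+\alpha r(t),\qquad \bar y(0)=y(0),\quad q(0)=0 .$$
Its dissipation is at least $\lambda_0|\Delta\bar y|^2-L|\Delta\bar y||\Delta q|+\alpha|\Delta q|^2$. It is therefore contracting with rate $\lambda$ once $\alpha\ge\lambda+L^2/(4(\lambda_0-\lambda))$.

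Also $|q-r|\le\rho e^{-\alpha t}+\rho/\alpha$, so $|\bar y-y|\le L\rho(1+1/\lambda_0)/\alpha$. Choose $\alpha$ large enough that this is below $\varepsilon/2$. Then realize the augmented system within $\varepsilon/2$, with input $v=(0,\alpha r)$. ∎

The same network serves decaying and periodic phase signals, so both discrete and rhythmic DMPs are covered. Transformation systems contracting in a constant metric are included after a linear change of coordinates.

## 6. Discussion

The wavelet analogy is accurate in one respect: a single scalar mother, scaled in space and time, can generate every Euclidean contracting system at its full rate. For tame mothers this requires hidden states as well as addition. It also requires a mother that passes the three-point test. Saturation is enough for a scalar mother, whereas a cubic stiffening term is not.

The construction is not economical. For a universal mother it uses at most $k(k-1)/2$ daughters and $k$ hidden leaky integrators on a grid of $k$ points. No bound on gains or time scales is given. State-dependent metrics are not treated, and the canonical oscillator in Corollary 1 is supplied as an input.

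It remains open whether Theorem 5 extends to every tame non-universal mother. The mother $(-\xi_1^3/3,\ \xi_1^2-\xi_2)$ has dissipation $(\xi_1-\xi_1')^4/12$ along the parabola $\xi_2=\xi_1^2/2$. It violates (9), so a different argument would be needed.

## Appendix A. Selected Proofs

Throughout, $F=-\phi$, and the constant $C$ may change from line to line.

### A.1 Proof of Proposition 2

By Theorem 2, it suffices in each case to decide whether $\kappa(D_\phi)$ is finite.

(1) If $\xi_2$ is not between $\xi_1$ and $\xi_3$, then (6) holds with $\kappa=1$. Otherwise let the two gaps be $\alpha,\beta$, and the corresponding increments of $F$ be $P,Q$. Inequality (6) reads
$$(\alpha+\beta)(P+Q)\le\kappa(\alpha P+\beta Q).$$
If $F$ is quasisymmetric and, say, $\alpha\ge\beta$, then $Q\le HP$. Hence $\kappa=2(1+H)$ works.

Conversely, suppose (6) holds, and take $\beta=\alpha/m$ for a positive integer $m\ge2\kappa$. Then $Q\le2\kappa P$. Shifting an interval by $1/m$ of its length, in either direction, thus multiplies its increment by at most $1+2\kappa$. So $H=(1+2\kappa)^m$ works.

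(2) Given a triple, let $B=[\xi_1-\xi_2,\ \xi_3-\xi_2]$ and $\psi(x)=B^T\phi(Bx+\xi_2)$. This is a semi-contracting polynomial field on $\mathbb R^2$ of degree at most $\deg\phi$. The triple corresponds to $e_1,0,e_2$. The dissipations of all such fields form a closed cone in a finite-dimensional space. By compactness, it suffices to show that $D_\psi(0,e_1)=D_\psi(0,e_2)=0$ forces $D_\psi\equiv0$.

Assume these equalities, and subtract a constant so that $\psi(0)=0$. The monotone polynomials $\psi_1(t,0)$ and $\psi_2(0,t)$ vanish on $[0,1]$, hence identically. Put $P(s)=\psi_2(s,0)$ and $Q(t)=\psi_1(0,t)$. Then
$$D_\psi(se_1,te_2)=sQ(t)+tP(s)\ge0 .$$
Taking $t=\pm1$ gives $-sQ(1)\le P(s)\le sQ(-1)$ for all real $s$. Hence $P(s)=-sQ(1)$.

Subtract the skew-symmetric field $Q(1)(x_2,-x_1)$. Now $\psi$ vanishes on the first axis, so $\langle\psi(x),x-te_1\rangle\le0$ for all $t$. This gives $\psi_1\equiv0$. Then $\psi$ also vanishes on the second axis, and the same argument gives $\psi_2\equiv0$.

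(3) If the rate is $\mu$ and the Lipschitz constant is $L$, then $\mu|\xi-\xi'|^2\le D_\phi\le L|\xi-\xi'|^2$. Hence $\kappa\le2L/\mu$. ∎

### A.2 Proof of Theorem 3

Defects add along a composition, and the defect of a 1-Lipschitz affine map has $\kappa\le2$. If $\kappa(D^\sigma)$ is finite, the defects of all chains and of their limits satisfy (6) with constant $\max(2,\kappa(D^\sigma))$. The absolute value violates this at $(-1,0,1)$.

Now suppose $\kappa(D^\sigma)=\infty$, and let $G$ be the target. All maps involved are 1-Lipschitz, so it suffices to interpolate $(1-\varepsilon)G$ on a finite $\varepsilon$-net $x_1,\dots,x_k$. We move between configurations by linear interpolation of squared distances, a device familiar from Bezdek and Connelly (2002).

If $t\sum B_i^TB_i\le I$, the map
$$x\mapsto\Big(\big(\sqrt t\,\sigma(B_ix+p_i)\big)_i,\ \big(I-t\textstyle\sum_iB_i^TB_i\big)^{1/2}x\Big)\tag{10}$$
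is a chain. It lowers squared distances by exactly $t\sum_iD^\sigma(B_ix+p_i,B_ix'+p_i)$.

Since $\sigma$ is not affine, some component of it is not affine along some line. That scalar function is Lipschitz, so it is not a polynomial. By Leshno et al. (1993), its compositions with affine functionals span all functions on the finite net. Thus a map (10), with $t$ arbitrarily small, makes the points affinely independent. Let $P_0$ be their new squared-distance matrix.

Let $P_1$ be the squared-distance matrix of the affinely independent points $((1-\varepsilon)G(x_a),\gamma e_a)$. For small $t$ and $\gamma$, all off-diagonal entries of $P_0-P_1$ are positive. By the proof of Theorem 2, $P_0-P_1$ is then interior to the closed cone generated by $D^\sigma$, within the symmetric matrices with zero diagonal. It therefore belongs to that convex cone before closure:
$$P_0-P_1=\sum_ic_iK_i,\qquad (K_i)_{ab}=D^\sigma(\xi_{ia},\xi_{ib}).$$

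Squared-distance matrices of affinely independent points correspond linearly to positive definite Gram matrices. They form an open convex set, which contains a compact neighborhood of the segment $[P_0,P_1]$. For any configuration with its matrix in that neighborhood, an affine map with uniformly bounded linear part sends the $a$th point to $\xi_{ia}$ for all $a$.

For large $M$, a map (10) can therefore subtract $(c_i/M)K_i$ from any matrix in the neighborhood. Cycle through the indices $i$ a total of $M$ times. The matrices stay within $O(1/M)$ of the segment and end at $P_1$. Finally, project onto the affine hull, apply an isometry, and discard the coordinates $\gamma e_a$. This gives the required values.

For nondecreasing scalar $\sigma$, put $\psi(\xi)=\sigma(\xi)-\xi$. Then $D_\psi\le D^\sigma\le2D_\psi$, and Appendix A.1 gives the last assertion. ∎

### A.3 Proof of Lemma 2, Case (i)

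Let $\mu$ be the rate and $L$ the Lipschitz constant. By tameness, the one-sided directional derivative $F'(p;e)$ exists everywhere. It is $L$-Lipschitz in $e$ and satisfies
$$\langle F'(p;e')-F'(p;e),\,e'-e\rangle\ge\mu|e'-e|^2 .$$
For a piecewise $C^1$ path $u$, we have $(F\circ u)'=F'(u;u')$ almost everywhere.

**A chord inequality.** Let $u(t)=x+te+\psi(t)$ be piecewise linear on $[0,1]$, with $\psi(0)=\psi(1)=0$ and $\beta=\max|\psi|$. We show that
$$D_\phi(x,x+e)\le\int_0^1\langle u',(F\circ u)'\rangle\,dt+C|e|\beta,\tag{11}$$
where $C$ depends only on $\phi$.

Put $a(t)=F'(x+te;e)$ and
$$\omega(t)=\sup_{|p-x-te|\le\beta}|F'(p;e)-a(t)|\le2L|e| .$$
By (T2), choose $p(t)$, definably in $(t,x,e,\beta)$, attaining at least half of this supremum. The functions $p(t)-x-te$ and $F(p(t))-F(x+te)$ are bounded by $\beta$ and $L\beta$. By (T1), their derivatives have $L^1$ norm at most $C\beta$. Outside a finite set,
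$$\tfrac12\omega\le L|p'-e|+\Big|\tfrac{d}{dt}\big(F(p(t))-F(x+te)\big)\Big| .$$
Hence $\int\omega\le C\beta$ and $\int\omega^2\le C|e|\beta$.

By (T1) again, $a$ has total variation at most $C|e|$. Integration by parts gives $|\int\langle\psi',a\rangle|\le C|e|\beta$. Finally,
$$\begin{aligned}\langle u',(F\circ u)'\rangle&=\langle e,(F\circ u)'\rangle+\langle\psi',F'(u;e+\psi')\rangle\\&\ge\langle e,(F\circ u)'\rangle+\langle\psi',a\rangle+\mu|\psi'|^2-\omega|\psi'|\\&\ge\langle e,(F\circ u)'\rangle+\langle\psi',a\rangle-\omega^2/(4\mu).\end{aligned}$$
Integrating proves (11).

**Summation over scales.** Let $u$ be the piecewise linear path with $u(t_a)=\xi_a$. Then
$$\mathcal E_J=\int_0^1\langle u',(F\circ u)'\rangle\ge\mu\|u'\|_2^2 .$$
For a dyadic interval $I$ of level below $J$, let $e_I$ be the increment of $u$. Let $\beta_I$ be the largest deviation of $u$ from its linear interpolant on $I$, and $h_I$ the deviation at the midpoint.

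The next estimate is a standard one in the style of Jones (1990). Orthogonality of the Haar expansion of $u'$ gives $\sum_I4h_I^2/|I|\le\|u'\|_2^2$. Also,
$$\beta_I\le\sum_{k\ge0}\max\{h_{I'}:I'\subset I,\ |I'|=2^{-k}|I|\}.$$
By Minkowski's inequality,
$$\Big(\sum_I\frac{\beta_I^2}{|I|}\Big)^{1/2}\le\sum_{k\ge0}2^{-k/2}\Big(\sum_{I'}\frac{h_{I'}^2}{|I'|}\Big)^{1/2}\le C\|u'\|_2 .$$

Each level contributes at most $\|u'\|_2^2$ to $\sum_I|e_I|^2/|I|$. Apply (11) on every rescaled $I$, and then use the Cauchy–Schwarz inequality:
$$\sum_{j<J}(\mathcal E_j-\mathcal E_J)\le C\sum_I\frac{|e_I|\beta_I}{|I|}\le C\sqrt J\,\|u'\|_2^2\le C\sqrt J\,\mathcal E_J .$$
This is (9) with $\epsilon_J=C/\sqrt J$. ∎

### A.4 Proof of Lemma 2, Case (ii)

Here $F$ is quasisymmetric and nonconstant, hence strictly increasing. By (T1), the line splits into $n_0$ pieces, inside each of which $F$ is $C^1$ and $F'$ is monotone. Let $V(\xi)=\int_0^\xi\sqrt{F'}$. Then
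$$|V(\xi)-V(\xi')|^2\le D_\phi(\xi,\xi')\le C|V(\xi)-V(\xi')|^2 .\tag{12}$$
The first inequality is Cauchy–Schwarz.

For the second, choose a subinterval of relative length at least $1/n_0$ within one piece. On one half of it, $F'$ is at least the mean slope over the other half. By quasisymmetry, the increment of $F$ over that other half is at least a fixed fraction of $|F(\xi)-F(\xi')|$. Integrating $\sqrt{F'}$ over the first half gives (12).

**An inequality for $m$ steps.** Take any points $\xi_0,\dots,\xi_m$ with $m\ge2$. Put $D_a=D_\phi(\xi_{a-1},\xi_a)$ and $\delta_a=V(\xi_a)-V(\xi_{a-1})$, and let $\ell$ be the mean of the $\delta_a$. We claim that
$$\sum_aD_a\le\sum_a\delta_a^2+C\ell^2\log m+Cm\sum_a(\delta_a-\ell)^2 .\tag{13}$$
If some $|\delta_a-\ell|\ge|\ell|/2$, then $\sum\delta_a^2\le(4m+1)\sum(\delta_a-\ell)^2$, and (12) proves (13).

Otherwise the points are strictly ordered and $|\ell|/2<|\delta_a|<3|\ell|/2$. Let $s_a=\Delta_aF/\Delta_a\xi$ be the slope over the $a$th step. By (12),
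$$\frac{s_a}{s_b}=\frac{(\Delta_aF\,\Delta_b\xi)^2}{D_aD_b}\le\frac{D_\phi(\xi_0,\xi_m)^2}{D_aD_b}\le Cm^4 .$$
Set $\gamma_a=D_a/\delta_a^2\in[1,C]$. For all but $O(n_0)$ indices, the steps $a-1,a,a+1$ lie in one piece. On step $a$, the derivative $F'$ then lies between $s_{a-1}$ and $s_{a+1}$, so
$$\log\gamma_a\le|\log s_{a+1}-\log s_{a-1}| .$$
The slopes are monotone within each piece, and these bounds telescope. Thus $\sum(\gamma_a-1)\le C\sum\log\gamma_a\le C\log m$, which proves (13).

**Summation over scales.** Let $H_j$ be the quantity $\mathcal E_j$ computed for $|V(\xi_a)-V(\xi_b)|^2$. It is nondecreasing in $j$, and $H_j\le\mathcal E_j\le CH_j$. Take $m=2^k$. Applying (13) inside each interval of level $j\le J-k$ gives
$$\mathcal E_{j+k}\le H_{j+k}+C\,\frac{\log m}{m}\,H_j+Cm\,(H_{j+k}-H_j).$$
Sum over $0\le j<J-k$, and use $\mathcal E_j\le CH_J$ for $j<k$. Since $H_J\le\mathcal E_J$,
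$$\frac1J\sum_{j<J}\mathcal E_j\le\Big(1+C\,\frac{\log m}{m}+C\,\frac{km}{J}\Big)\mathcal E_J .$$
Choosing $m$ of order $\sqrt J$ proves (9) with $\epsilon_J=O(\log J/\sqrt J)$. ∎
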